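# Norm regularisation enforces sparsity in every dimension, above a critical strength

Claude

*Autonomous unpublished manuscript*

## Abstract

When a one hidden layer ReLU network classifies univariate data, penalising its weights and biases selects a classifier with as few neurons as possible. It has remained unclear whether this persists for multivariate data, and whether it matters for the test error. We answer both questions for the logistic loss and noiseless labels that depend on one unknown direction. With $n$ samples, a transition occurs at the regularisation strength $\lambda_c=n^{-2/3}$, in every dimension $d\ge2$. Above it, the minimiser over networks of all widths is unique and has the least possible number of neurons. Below it, the number of neurons grows polynomially in $\lambda_c/\lambda$. We also determine the test error on both sides, up to logarithmic factors. It is of order $n^{-2/3}$ at the transition and, for $d\ge3$, it deteriorates polynomially once sparsity is lost.

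## 1 Introduction

Weight decay does not count neurons, yet it often returns networks with very few of them. Boursier and Flammarion [2023] explained this for univariate data. Once the biases are penalised, a kink at $x$ has a cost proportional to $\sqrt{1+x^2}$. The strict convexity of this weight makes every max-margin classifier a sparsest one. They suggested that this sparsity contributes to generalisation, and left open both this link and the multivariate case. This leads to two questions.

**Question 1.** On multivariate data, when does norm regularisation select a sparsest network?

**Question 2.** How does the test error change when it stops doing so?

The univariate theory is now rather complete. Safran et al. [2022] bound the number of kinks at stationary points of the margin problem. Drabik et al. [2026] prove that the max-margin classifier is unique, and treat the logistic loss for all sufficiently weak regularisation, under a mild condition on the data.

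Much less is known in higher dimension, where uniqueness can fail [Kim et al., 2025]. General bounds on the number of neurons grow with the sample size [de Dios and Bruna, 2020, Wang et al., 2022, Del Grande et al., 2026]. Sharper results concern regression on the exact outputs of a teacher [Akiyama and Suzuki, 2021], or special linearly separable samples [Phuong and Lampert, 2021, Lyu et al., 2021].

On the statistical side, the dimension independent bound of Chizat and Bach [2020] needs a gap between the classes. Paccolat et al. [2021] study the *stripe model*, where the label depends on one coordinate and the classes touch. They predict heuristically an error $n^{-(2d-1)/(3d-2)}$ for unregularised gradient descent with the hinge loss and Gaussian inputs.

**Contributions.** We answer Questions 1 and 2 for the stripe model with bounded inputs and any number $r\ge2$ of label switches. The architecture and the penalty are those of Boursier and Flammarion [2023]. Let
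$$\lambda_c=n^{-2/3},\qquad \lambda_{\min}=n^{-\frac{2(d+2)}{3d}}\log^8 n .$$
For fixed $d\ge 2$, and up to constants and powers of $\log(\lambda_c/\lambda)$ in the second row, our results read as follows.

| Strength | Number of neurons | Test error |
|---|---|---|
| $\lambda_c\ll\lambda\ll1$ | exactly $r-1$, the minimum | at most $\lambda$, sharp in general |
| $\lambda_{\min}\le\lambda\ll\lambda_c$ | at least $(\lambda_c/\lambda)^{(d-1)/2}$ | $n^{-2/3}(\lambda_c/\lambda)^{(d-2)/4}$ |

The first row also holds with constants independent of the dimension when $\lambda\gg(d/n)^{2/3}$. Exact sparsity and an error of order $(d/n)^{2/3}$ are thus obtained as soon as $n$ is a large multiple of $d$. The second row has no univariate counterpart. It shows that weak regularisation overfits even though the labels carry no noise.

Section 2 gives the setting. Section 3 solves the population problem and Section 4 compares it with the empirical one. The main results are in Section 5. The Appendix contains all the proofs.

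## 2 Infinite width networks and striped data

Write $x=(s,z)\in\mathbb R\times\mathbb R^m$ with $m=d-1\ge 1$, and let $|\cdot|$ be the Euclidean norm. For $v=(w,u,b)\in\mathbb R^{d+1}$, let $\sigma_v(x)=\max(0,ws+u\cdot z+b)$. A network is
$$f=A+\int_{\mathbb S^d}\sigma_v\,d\mu(v),$$
where $A$ is affine (a free skip connection) and $\mu$ is a finite signed measure. Its cost is $\|f\|=\|\mu\|_{\rm TV}$. For finitely many neurons, this is half the squared norm of their parameters, biases included, after the best rescaling of each neuron.

The *width* of a function is the least number of neurons that represent it on $\mathbb R^d$, in addition to $A$. When it is finite, such a representation also has the least cost. Indeed, the part of the distributional Laplacian of $f$ carried by the hyperplane of $v$ determines $\mu(\{v,-v\})$.

**Assumption 1.** The variables $s$ and $z$ are independent, and $s$ has a positive Lipschitz density $p$ on $[-1,1]$. The variable $z$ is centred, with $\mathbb E zz^\top\preceq I/2$. Its density with respect to the uniform law on a convex body $Z\subset\{|z|\le1\}$ lies in $[1/B,B]$. For some $r\ge2$ and $-1=\tau_0<\tau_1<\dots<\tau_{r+1}=1$, the label is $y=(-1)^j$ when $s\in(\tau_j,\tau_{j+1})$.

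The uniform law on a cylinder is an example. Let $P$ denote the expectation, $P_n$ the average over $n$ independent samples, and $\ell(u)=\log(1+e^{-u})$. We study
$$\min_f\ J(f),\qquad J(f)=P_n\,\ell(yf)+\lambda\|f\|,\tag{1}$$
and the test error $\operatorname{err}(f)=P(yf\le0)$. Problem (1) is equivariant under rotations, so it does not use the direction of $s$.

A network of width less than $r-1$ has fewer than $r$ affine pieces on each line $\{z=\text{const}\}$. It then misclassifies a whole stripe on each line, so its error is bounded below by a constant. In this sense, $r-1$ is the least possible width.

**Notation.** We set
$$t=\sqrt\lambda,\qquad N=nt,\qquad \xi=\sqrt{\lambda_c/\lambda},\qquad\text{so that}\quad N^{-1/2}=t\,\xi^{3/2}.\tag{2}$$
About $N$ samples lie within distance $t$ of a switch. Let $q_f=-\ell'(yf)\in(0,1)$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to the law of $z$.

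We fix a failure probability $\delta\in(0,1)$, and all probabilistic statements are for a given $\lambda$. Positive constants $c,C$ may change between lines, and $\asymp$ denotes equality up to such constants. They depend only on $\delta,p,B$ and the switches. In statements made *for fixed $d$*, they may also depend on $d$ and the law of $z$.

## 3 Population problem

Lemma 1 provides a reference classifier and a dual certificate for it.

**Lemma 1.** *There are constants $t_0,\varepsilon,c_0>0$ such that, for $t\le t_0$, some network $g(s)$ with kinks $\kappa_j\in(\tau_j,\tau_{j+1})$, $1\le j<r$, has the following properties.*

1. *The closed intervals of radius $\varepsilon$ around $\tau_1,\dots,\tau_r,\kappa_1,\dots,\kappa_{r-1}$ are disjoint and lie in $(-1,1)$. On the slab $S_j=\{|s-\tau_j|\le\varepsilon,\ z\in Z\}$,*
$$g=g(\tau_j)+(-1)^ja_j(s-\tau_j)/t,\qquad a_j\asymp1,\qquad |g(\tau_j)|\le Ct.$$
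*Outside $S=\bigcup_{j=1}^rS_j$, we have $yg\asymp1/t$.*

2. *Let $q=q_g$ and $\eta(v)=\lambda^{-1}P[yq\sigma_v]$. Then $P[yqA]=0$ for all affine $A$, $P[yqg]=\lambda\|g\|$, and $|\eta|\le1$ on $\mathbb S^d$.*

3. *If $\varsigma\eta(v)>1-c_0$ for a sign $\varsigma$ and some $v\in\mathbb S^d$, then there is $j$ such that $\varsigma=(-1)^{j+1}$ and $v$ or $-v$ lies in the convex cone*
$$V_j=\{(w,u,b):w>0,\ |b+w\kappa_j|+|u|\le\varepsilon w\}.$$

4. *If $p$ is constant, and either $r\ge3$ or $\tau_1\ne-\tau_2$, then $\max_j|g(\tau_j)|\ge ct$.*

The third point relies on the penalisation of the biases. Inside a stripe, the certificate follows a tangent of $\sqrt{1+s^2}$. It is therefore strictly below this weight when it reaches the switches. Such a gap plays the role of the nondegeneracy condition in spike deconvolution [Duval and Peyré, 2015].

## 4 Localising the minimisers

Call a neuron *regular* if, for some $j$, its weight has sign $(-1)^{j+1}$ and $v$ or $-v$ lies in $V_j$. On the support of the data, its kink stays within $|s-\kappa_j|\le\varepsilon$, so it is affine on every slab. Given a network $f$, let $h$ be the sum of its other neurons and $M=\|h\|$. The difference $\Delta=f-g$ then has the form
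$$F=A_j+h\quad\text{on }S_j,\qquad A_j\text{ affine},\qquad h=\int\sigma_v\,d\mu',\qquad M=\|\mu'\|_{\rm TV}.\tag{3}$$
For any $F$ with such a decomposition, define
$$F_j=F(\tau_j,\cdot),\qquad \alpha_j=\partial_sA_j,\qquad [F]=\sum_{j=1}^r\big(\|F_j\|_1+t|\alpha_j|\big).$$
We also use the Bregman divergence $D=\ell(yf)-\ell(yg)+yq\Delta\ge0$.

The sampling noise is measured by a pair $(\omega,\theta)$, chosen in one of two ways.

- **(a)** $\omega=\sqrt{d/N}+t^2$ and $\theta=\omega/t$.
- **(b)** For fixed $d$, $\lambda\ge\lambda_{\min}$ and any $\bar\xi\in[\max(\xi,3),n]$: $\ \omega^2=\bar\xi^{\,m}(\log\bar\xi)^d/N$ and $\theta=1/\log\bar\xi$.

**Lemma 2.** *In either case, suppose that $\omega\ge t^2$ and that $t,\omega,\theta$ are below a small constant. With probability at least $1-\delta$, Problem (1) has a minimiser, and every minimiser satisfies*
$$[\Delta]\le C\omega,\qquad tM\le C\omega^2,\qquad P_nD\le Ct\omega^2 .$$

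The test error can then be read from the traces $f_j=f(\tau_j,\cdot)$ on the true boundary.

**Lemma 3.** *If $t$ and $[\Delta]+tM$ are below a small constant, then $\operatorname{err}(f)\le Ct\sum_j\|f_j\|_1$. For fixed $d$, also $\operatorname{err}(f)\ge ct\sum_j\|f_j\|_1$.*

## 5 Properties of the minimisers

### 5.1 Recovering a sparsest classifier

**Theorem 1.** *Under Assumption 1, there are $C$ and $\lambda_0>0$, independent of $d$ and $n$, such that the following holds. If*
$$C(d/n)^{2/3}\le\lambda\le\lambda_0,$$
*then, with probability at least $1-\delta$, Problem (1) has a unique minimising function. Its width is exactly $r-1$ and its test error is at most $C\lambda$.*

The proof shows that the empirical certificate is within $c_0$ of $\eta$, so that all neurons are regular. On each cone $V_j$, this certificate is concave up to its sign, and it can touch the Euclidean norm in only one direction. This is a dual form of the merging arguments of Boursier and Flammarion [2023] and Drabik et al. [2026].

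### 5.2 Loss of sparsity

**Theorem 2.** *Under Assumption 1 and for fixed $d\ge2$, there are $c,\xi_0>0$ such that the following holds. If $\lambda\ge\lambda_{\min}$ and $\xi\ge\xi_0$, then, with probability at least $1-\delta$, Problem (1) has a minimiser and every minimiser has width at least*
$$c\,\xi^{d-1}/(\log\xi)^{d+1}.$$

The exponent $2/3$ in Theorem 1 is thus sharp. It has a simple origin. The loss mostly sees the $N$ samples close to the boundary, and as functions of $z$ their labels look like independent coin flips. A neuron of unit cost that crosses the boundary has a correlation of order $\sqrt N/n$ with them. This exceeds its price $\lambda=t^2$ when $nt^3\ll1$. The boundary then follows the sample down to the length scale $1/\xi$.

At $\lambda=\lambda_{\min}$, the bound of Theorem 2 equals $N$ up to logarithms. The network then spends about one neuron, or more, per sample close to the boundary.

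### 5.3 Application to generalisation

**Theorem 3.** *Under Assumption 1 and for fixed $d\ge2$, there is $\lambda_0>0$ such that the following holds for $n$ large enough and $\lambda_{\min}\le\lambda\le\lambda_0$. With probability at least $1-\delta$, Problem (1) has a minimiser and every minimiser satisfies*
$$\operatorname{err}(f)\le C\lambda(1+\xi)^{\frac{d+2}2}\log^{d/2}(2+\xi).$$
*If $\lambda\le\lambda_c$, or if the condition of Lemma 1(4) holds, it also satisfies*
$$\operatorname{err}(f)\ge c\lambda(1+\xi)^{\frac{d+2}2}\log^{-d/2}(2+\xi).$$

Substituting $\lambda=n^{-\beta}$ gives the learning curves.

**Corollary 1.** *Suppose the condition of Lemma 1(4) holds, and let $\lambda=n^{-\beta}$ with $0<\beta<\frac{2(d+2)}{3d}$. Then, in probability,*
$$-\frac{\log\operatorname{err}(f)}{\log n}\longrightarrow\begin{cases}\beta&\text{if }\beta\le\frac23,\\[2pt] \frac23-\frac{d-2}4\big(\beta-\frac23\big)&\text{if }\beta\ge\frac23.\end{cases}$$

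Over this range, the best exponent is $2/3$ in every dimension $d\ge2$. For $d\ge3$, it is attained only at the edge of the sparse phase.

**Remark 1.** The deterioration is abrupt when $d$ is large. Increasing $\beta$ by nearly $4/(3d)$ lowers the exponent from $2/3$ to nearly $1/3+2/(3d)$. A small change in the exponent of the weight decay thus roughly squares the number of samples needed for a given accuracy.

## 6 Conclusion

In dimension one, arbitrarily weak regularisation of the weights and biases yields a sparsest classifier. On multivariate striped data, a strength of order $n^{-2/3}$ is needed. For $d\ge3$, the same threshold separates the range where weakening the regularisation improves the test error from the range where it damages it. This gives a precise form to the link between sparsity and generalisation suggested by Boursier and Flammarion [2023].

Our results concern global minimisers rather than training dynamics. We do not treat $\lambda<\lambda_{\min}$, and we do not prove an upper bound on the width that matches Theorem 2. Labels that depend on several directions would need further ideas, since the kinks then meet the decision boundary.

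## A Proof of Section 3

**Construction of $g$.** For $a\in(0,\infty)^r$ and $o\in\mathbb R^r$, let $g_{a,o}$ be the continuous function that follows in turn the lines $(-1)^j\big(a_j(s-\tau_j)/t+o_j\big)$, $1\le j\le r$. It is well defined when $(a,o)$ stays in a compact set and $t$ is small. Its slope jumps by $(-1)^{j+1}(a_j+a_{j+1})/t$ at
$$\kappa_j=\frac{a_j\tau_j+a_{j+1}\tau_{j+1}}{a_j+a_{j+1}}+O(t).$$
Rescaling around each switch shows that, uniformly on compact sets as $t\to0$,
$$\frac{P\ell(yg_{a,o})+\lambda\|g_{a,o}\|}{t}\longrightarrow\sum_{j=1}^r\frac{p(\tau_j)}{a_j}\Psi(o_j)+\sum_{j=1}^{r-1}\big|a_j(1,\tau_j)+a_{j+1}(1,\tau_{j+1})\big|,\tag{4}$$
where $\Psi(o)=\int_0^\infty\big(\ell(u+o)+\ell(u-o)\big)du=\Psi(0)+o^2/2$.

At $o=0$, the limit is strictly convex in $a$ and diverges when some $a_j$ tends to $0$ or $\infty$. It therefore has a unique minimiser $(a^*,0)$. Let $g$ minimise the left side of (4) on a small closed ball around this point. Its parameters tend to $(a^*,0)$, so they are interior for small $t$. This proves point 1, except for the bound on $g(\tau_j)$.

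Let $H(\kappa)=\lambda^{-1}P[yq(s-\kappa)_+]$. Small changes of the affine part, weights and kinks of $g$ stay in the family $g_{a,o}$. Stationarity thus gives $P[yq]=P[yqs]=0$ and, for $1\le j<r$,
$$H(\kappa_j)=(-1)^{j+1}\sqrt{1+\kappa_j^2},\qquad H'(\kappa_j)=(-1)^{j+1}\frac{\kappa_j}{\sqrt{1+\kappa_j^2}}.\tag{5}$$
By independence, $P[yqz]=0$ as well. The two identities of point 2 follow. The function $H$ is $C^1$, vanishes outside $(-1,1)$, and satisfies $H''=yqp/\lambda$ inside.

**The offsets.** Set $\kappa_0=-1$ and $\kappa_r=1$. The rescaling used for (4) gives
$$\lambda\big(H'(\kappa_j)-H'(\kappa_{j-1})\big)=P\big[yq\,\mathbf 1_{\kappa_{j-1}<s<\kappa_j}\big]=-\frac{p(\tau_j)\,t}{a_j}\,g(\tau_j)+O(t^2).$$
With (5), this yields $|g(\tau_j)|\le Ct$.

If $p$ is constant, the remainder is $O(e^{-c/t})$. Since $H'(\kappa_0)=0$, we get $\max_j|g(\tau_j)|\ge ct$ unless all the kinks tend to $0$. This exception forces $r=2$. Stationarity of (4) then gives $a_1^*=a_2^*$, hence $\tau_1=-\tau_2$. This proves point 4.

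**The univariate certificate.** Let $T_j(\kappa)=(1+\kappa\kappa_j)/\sqrt{1+\kappa_j^2}$ for $1\le j<r$, and $T_0=T_r=0$. These functions are nonnegative and $1$-Lipschitz on $[-1,1]$.

On $[\tau_j,\tau_{j+1}]$, the function $E_j=T_j+(-1)^jH$ has second derivative $qp/\lambda>0$, and $E_j(\kappa_j)=E_j'(\kappa_j)=0$. It is thus nonnegative and increases away from $\kappa_j$. In particular,
$$(-1)^{j+1}H(\kappa)\le T_j(\kappa)\le\sqrt{1+\kappa^2},\tag{6}$$
and the last inequality has a uniform gap outside any fixed neighbourhood of $\kappa_j$. For $j\in\{0,r\}$, it has a gap everywhere.

Now consider the opposite sign, $(-1)^jH=E_j-T_j$, on the same interval.

- At distance at least $\sqrt t$ from the switches, it is at most $E_j\le Ct^{-2}e^{-c/\sqrt t}$.
- At a switch $\tau$, it is at most $(1-c)\sqrt{1+\tau^2}$, by (6) for the adjacent stripe.
- Within $\sqrt t$ of $\tau$, it exceeds its value at $\tau$ by at most $\sqrt t$, by monotonicity of $E_j$.

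For small $t$, we conclude that $|H(\kappa)|\le\sqrt{1+\kappa^2}$ on $\mathbb R$, and that for some constant $c_1>0$,
$$\varsigma H(\kappa)>(1-c_1)\sqrt{1+\kappa^2}\ \Longrightarrow\ |\kappa-\kappa_j|\le\varepsilon/2\ \text{ and }\ \varsigma=(-1)^{j+1}\ \text{ for some }1\le j<r.\tag{7}$$

**The multivariate certificate.** Let $\eta_1(w,b)=|w|H(-b/w)$, with $\eta_1(0,b)=0$. Since $yq$ is orthogonal to affine functions and independent of $z$, we have $\eta(v)=\mathbb E_z\,\eta_1(w,b+u\cdot z)$. For $|v|=1$, Jensen's inequality gives
$$|\eta(v)|\le\mathbb E_z\sqrt{w^2+(b+u\cdot z)^2}\le\sqrt{1-|u|^2/2}.$$
This completes point 2.

Suppose $\varsigma\eta(v)>1-c_0$. Then $|u|\le2\sqrt{c_0}$, and $\varsigma\eta_1(w,b')>1-c_0$ for some $b'$ with $|b'-b|\le|u|$. For small $c_0$, this forces $|w|\ge1/2$, because $|H|\le\sqrt2$. As $|(w,b')|\le1+2\sqrt{c_0}$, (7) applies to $\kappa=-b'/w$. Therefore $\varsigma=(-1)^{j+1}$ and
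$$|b+w\kappa_j|+|u|\le\varepsilon|w|/2+2|u|\le\varepsilon|w|.$$
This proves point 3. ∎

## B Proofs of Section 4

We use symmetrisation, the contraction principle, and the Bernstein and Efron–Stein inequalities [Boucheron et al., 2013]. We also use that the $L^1$ and $L^2$ norms of affine functions under the uniform law on a convex body are equivalent, with an absolute constant [Borell, 1974].

Bounds in expectation are turned into bounds in probability by Markov's inequality. Each proof intersects a bounded number of events, and we adjust the constants so that the total failure probability is at most $\delta$.

By Lemma 1, $q\asymp e^{-a_j|s-\tau_j|/t}$ on $S_j$ and $q\le e^{-c/t}$ outside $S$. Hence $Pq\asymp Pq^2\asymp t$, and we always work on the event $P_nq\le Ct$.

### B.1 The sampling noise

Let $\nu(F)=t^{-1}(P_n-P)[\mathbf 1_SqF]$. Let $\Lambda$ be either of the linear functionals
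$$F\mapsto\nu(yF),\qquad F\mapsto N^{-1}\sum_{i=1}^n\varsigma_i\,(\mathbf 1_SqF)(x_i),$$
where the $\varsigma_i$ are independent random signs. Write $\Lambda_j(F)=\Lambda(\mathbf 1_{S_j}F)$.

For a function $\varphi(z)$, the quantity $\Lambda_j(\varphi)$ is an average of $n$ independent centred variables. They are bounded by $2\|\varphi\|_\infty/t$ and have variance at most $C\|\varphi\|_2^2/t$. For any $L$ such functions, Bernstein's inequality gives
$$\mathbb E\max_\varphi|\Lambda_j(\varphi)|\le C\max_\varphi\|\varphi\|_2\sqrt{\frac{\log2L}N}+C\max_\varphi\|\varphi\|_\infty\frac{\log2L}N.\tag{8}$$

**Lemma 4.** *Suppose $\omega\le1$. In cases (a) and (b), there is a random variable $W$ with $\mathbb EW\le C$ such that every $F$ of the form (3) satisfies*
$$|\Lambda(F)|\le W\big(\omega[F]+\theta tM\big).\tag{9}$$
*In case (b), there is moreover a deterministic orthogonal projection $\Pi$ on functions of $z$, of norm at most $C$ on $L^\infty$, such that for all such $F$ and all integrable $\varphi$,*
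$$\Big|\Lambda(F)-\sum_j\Lambda_j(\Pi F_j)\Big|\le W\big(N^{-1/2}[F]+\theta tM\big),\qquad|\Lambda_j(\Pi\varphi)|\le W\omega\|\varphi\|_1.\tag{10}$$

*Proof in case (a).* Take a basis of the affine functions that is orthonormal for the measure $t^{-1}\mathbf 1_{S_j}q\,dP$. On each of its $d+1$ elements, $\Lambda_j$ has variance at most $1/N$. The norm of $A_j$ for this measure is at most
$$C\big(\|A_j(\tau_j,\cdot)\|_2+t|\alpha_j|\big)\le C([F]+M),$$
by Borell's inequality and $|h|\le2M$. The affine parts thus contribute at most $W\sqrt{d/N}\,([F]+M)$.

For the remaining part $h$, symmetrisation and contraction give
$$\mathbb E\sup_{|v|=1}|\Lambda(\sigma_v)|\le\frac CN\,\mathbb E\Big|\sum_i\varsigma_iq(x_i)(x_i,1)\Big|\le\frac C{\sqrt N}.\tag{11}$$
Since $\sqrt{d/N}\le\omega=\theta t$, (9) follows.

*Proof in case (b).* It suffices to prove (10). Let $\rho=1/(\bar\xi\log\bar\xi)$, so that $\omega^2\asymp\rho^{-m}\log(1/\rho)/N$. The Voronoi cells in $Z$ of a maximal $\rho$-separated set are convex, have diameter at most $2\rho$, and have probability of order $\rho^m$. Let $\Pi$ project onto the functions that are affine on each cell.

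The range of $\Pi$ has an orthonormal basis with $d$ elements $e$ supported on each cell, all bounded by $C\rho^{-m/2}$. So $\Pi$ is bounded on $L^\infty$, cell by cell, and
$$|\Lambda_j(\Pi\varphi)|\le C\rho^{-m/2}\max_e|\Lambda_j(e)|\,\|\varphi\|_1.$$
By (8), the factor in front of $\|\varphi\|_1$ has expectation at most $C(\omega+\omega^2)$. This is the second part of (10).

For the first part, write on $S_j$
$$F-\Pi F_j=\alpha_j(s-\tau_j)+\int\big(\sigma_v-\sigma_v(\tau_j,\cdot)\big)\,d\mu'+\int\varphi_v\,d\mu',\qquad\varphi_v=(I-\Pi)\sigma_v(\tau_j,\cdot).$$

For the first term, a variance computation gives $\mathbb E|\Lambda_j(s-\tau_j)|\le CtN^{-1/2}$.

In the second term, the integrand is bounded by $|s-\tau_j|$. The summands of $\Lambda_j$ are then bounded by $C$ and have variance at most $Ct$. Apply Bernstein's inequality on a net of $\mathbb S^d$ of mesh $n^{-3}$. The expected supremum over $v$ is at most
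$$Ct\Big(\sqrt{\tfrac{\log n}N}+\tfrac{\log n}N+\tfrac1n\Big)\le C\theta t,$$
because $\lambda\ge\lambda_{\min}$ implies $N\ge n^{1/3}$.

In the third term, $\varphi_v$ vanishes on the cells that the kink does not cut. The other cells have total probability at most $C\rho$, and $|\varphi_v|\le C\rho$ on them. Hence
$$\|\varphi_v\|_2\le C\rho^{3/2},\qquad\|\varphi_v\|_\infty\le C\rho,\qquad\|\varphi_v-\varphi_{v'}\|_\infty\le C|v-v'|.$$
The exponent $3/2$ is the usual $L^2$ smoothness of ReLU neurons [Siegel and Xu, 2024]. Apply (8) on a net of mesh $\rho^2$, and then to the increments between nets of meshes $2^{-l}\rho^2$, $l\ge0$. Summing over $l$ gives
$$\mathbb E\sup_v|\Lambda_j(\varphi_v)|\le C\rho^{3/2}\sqrt{\frac{\log(1/\rho)}N}+C\rho\,\frac{\log(1/\rho)}N.$$
The second summand is at most $C\omega$ times the first. By (2), the first equals $Ct(\xi\rho)^{3/2}\sqrt{\log(1/\rho)}\le C\theta t$. ∎

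### B.2 Proof of Lemma 2

Consider any network with gain $\Gamma=(J(g)-J(f))/t\ge0$. Points 2 and 3 of Lemma 1 give $\lambda\|f\|-P[yqf]\ge c_0\lambda M$, that is,
$$\lambda(\|f\|-\|g\|)\ge P[yq\Delta]+c_0\lambda M.$$
By the definition of $D$, it follows that
$$t\Gamma+P_nD+c_0\lambda M\le(P_n-P)[yq\Delta].$$

We first discard the contribution from outside $S$. Since $J(g)\le C$, we have $\|f\|\le Ct^{-2}$. So $|\Delta|\le|A_1|+Ct^{-2}$ on the support of the data, and $(PA_1^2)^{1/2}\le C([\Delta]/t+M)$. Symmetrisation and contraction give
$$\mathbb E\sup\{P_n|A|:A\text{ affine},\ PA^2\le1\}\le1+4\sqrt{(d+1)/n}\le C.$$
As $q\le e^{-c/t}$ outside $S$, we obtain for small $t$
$$\Gamma+t^{-1}P_nD+c_0tM\le\nu(y\Delta)+t^4(1+[\Delta]).\tag{12}$$

Next, apply symmetrisation, contraction and (9) on the set $\{\omega[F]+\theta tM\le1\}$. By homogeneity, with the required probability, all $F$ of the form (3) satisfy
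$$|\nu(yF)|+|\nu(|F|)|\le C\big(\omega[F]+\theta tM\big).\tag{13}$$
On $S_j$, we have
$$|F-F_j(z)-\alpha_j(s-\tau_j)|\le M|s-\tau_j|.\tag{14}$$
Integrating in $s$ for each $z$ gives $t^{-1}P[\mathbf 1_Sq|F|]\ge c[F]-CtM$.

Let $\psi(u)=\sqrt{1+u^2}-1$. Since $yg\ge-1$, we have $\ell''(yg+u)\ge cq$ for $|u|\le1$. By convexity,
$$D\ge c\,q\,\psi(\Delta).\tag{15}$$
Also, $\psi(u)\ge\gamma|u|-\gamma^2$ for every $\gamma\in[0,1]$. With (13), and for small $\omega$ and $\theta$, this yields
$$t^{-1}P_nD\ge c\gamma[\Delta]-C\gamma tM-C\gamma^2.$$

Use this bound for half of the term $t^{-1}P_nD$ in (12), with $\gamma$ a large constant multiple of $\omega$. Bound $\nu(y\Delta)$ by (13), and recall that $t^4\le\omega^2$. For small $\omega$ and $\theta$, the terms in $[\Delta]$ and $M$ on the right are absorbed, and
$$\Gamma+\tfrac1{2t}P_nD+\omega[\Delta]+\tfrac{c_0}2tM\le C\omega^2.$$
The three bounds therefore hold on the whole sublevel set $\{J\le J(g)\}$. On this set, $\mu$ and the affine part are bounded, so a minimiser exists by weak compactness. ∎

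### B.3 Proof of Lemma 3

Fix $z$. On $S_j$, we have $(-1)^j\partial_sf\asymp1/t$, since $t|\alpha_j|$ and $tM$ are small. The misclassified part of this section of $S_j$ thus has length of order $\min(1,t|f_j(z)|)$.

Suppose that $t\max_j|f_j(z)|$ is below a small constant. Then $yf\ge c/t$ at the ends of the slabs. Between two slabs, $y(f-h)$ is concave in $s$ because of the signs of the regular neurons, and $|h|\le2M$. In the two outer stripes, $f-h$ is affine, so the slope bound persists. Hence
$$yf(s,z)\ge c/t\quad\text{outside }S.\tag{16}$$

For the other values of $z$, the misclassified length is at most $2\le Ct\max_j|f_j(z)|$. Integrating in $z$ proves the upper bound.

For fixed $d$, all norms on affine functions of $z$ are equivalent. So $t\|f_j\|_\infty\le Ct([\Delta]+M+t)\le C$, and the lower bound follows from the first paragraph. ∎

## C Proofs of Section 5

For a minimiser $f$, let $\hat\eta(v)=\lambda^{-1}P_n[yq_f\sigma_v]$. Perturbing the affine part, adding a neuron and rescaling $\mu$ give the optimality conditions
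$$P_n[yq_fA]=0\ \text{ for affine }A,\qquad|\hat\eta(v)|\le|v|,\qquad\hat\eta=\pm1\quad\mu^\pm\text{-a.e.}\tag{17}$$
The first condition implies that $\hat\eta$ is even.

### C.1 Proof of Theorem 1

We use case (a), where $\theta=\sqrt{d/(nt^3)}+t$. The constants in the theorem can make $\theta$ as small as needed. Lemmas 1 to 3 give a minimiser, and every minimiser has
$$\operatorname{err}(f)\le Ct(\omega+t)\le C\lambda.$$
For small $\lambda_0$, its width is then at least $r-1$, as noted in Section 2.

**All neurons are regular.** The quantity $D$ is the Kullback–Leibler divergence between the Bernoulli laws of parameters $q$ and $q_f$. So $D\ge(\sqrt q-\sqrt{q_f})^2$, which gives $|q_f-q|\le2\sqrt{qD}+D$. By the Cauchy–Schwarz inequality and Lemma 2,
$$P_n|q_f-q|\le Ct\omega.$$
The computation (11), without the factor $\mathbf 1_S$, gives $\sup_{|v|=1}|(P_n-P)[yq\sigma_v]|\le Ct/\sqrt N$. Therefore
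$$\sup_{|v|=1}|\hat\eta(v)-\eta(v)|\le C\omega/t=C\theta<c_0.$$
By (17) and Lemma 1(3), all neurons are regular. Since $\sigma_v-\sigma_{-v}$ is affine, we can orient them to lie in the cones $V_j$.

**Each cone holds one neuron.** For a sample outside the stripe $(\tau_j,\tau_{j+1})$, the map $v\mapsto\sigma_v(x_i)$ is linear on $V_j$. For a sample inside, it is convex, and its coefficient in $(-1)^{j+1}\hat\eta$ is negative. So $(-1)^{j+1}\hat\eta$ is concave and positively homogeneous on $V_j$.

If it equalled $1$ at two distinct unit vectors $v,v'\in V_j$, its value at $v+v'$ would be at least $2>|v+v'|$. This contradicts (17). Each cone thus contains at most one active direction $\hat v_j$, and the width is exactly $r-1$.

**Uniqueness.** Since $\ell$ is strictly convex, all minimisers agree on the sample. They therefore share $\hat\eta$ and the directions $\hat v_j$. The difference of two minimisers has the form $A+\sum_j\gamma_j\sigma_{\hat v_j}$. It is affine on each slab and vanishes on the sample.

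As $n/d$ is large, each slab contains $d+1$ affinely independent samples with the required probability. The difference then vanishes on all slabs. Considering $S_1,S_2,\dots$ in turn gives $A=0$, then $\gamma_1=0$, and so on. ∎

### C.2 Fitting the noise lowers the objective

In this subsection and the next, $d$ is fixed, $\lambda\ge\lambda_{\min}$ and $\xi\ge\xi_0$. The constant $\xi_0$ is chosen last, and no other constant depends on it. Since $\xi\le n$, the sample size is large too.

We use case (b) with $\bar\xi=\xi$ and set $\omega_0^2=\xi^m/N$. Then
$$\omega_0=t\,\xi^{\frac{d+2}2}\le(\log n)^{-2d},\qquad\omega=\omega_0(\log\xi)^{d/2}.\tag{18}$$
So Lemma 2 applies. Moreover, each of the quantities
$$\omega^3,\qquad\omega N^{-1/2},\qquad\omega^2/\xi,\qquad\omega t,\qquad t^4\tag{19}$$
is an arbitrarily small fraction of $\omega_0^2$ when $\xi_0$ is large.

**Lemma 5.** *Let $\Lambda(F)=\nu(yF)$. With probability at least $1-\delta$, every minimiser satisfies $\sum_j\Lambda_j(\Pi\Delta_j)\ge c\,\omega_0^2$.*

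*Proof.* Let $\varrho=C_1/\xi$, where $C_1\ge1$ is chosen below. Place $K\asymp\varrho^{-m}$ disjoint balls of radius $\varrho$ in $Z$. On them, put rescaled copies $\phi_1,\dots,\phi_K$ of a fixed nonzero smooth bump with values in $[0,1]$. Define
$$X_l=t^{-1}P_n[yq\phi_l(z)],\qquad\phi=\sum_l\operatorname{sign}(X_l)\,\phi_l.$$

*Correlation with the sample.* Each $X_l$ is centred, because $P[yq]=0$ and $s$ is independent of $z$. Its variance is of order $\varrho^m/N$. Its fourth moment is at most $C(\varrho^m/N)^2$, since $N\varrho^m\ge\omega_0^{-2}\ge1$. Hölder's inequality gives $\mathbb E|X_l|\ge c\sqrt{\varrho^m/N}$.

Replacing a sample $x_i$ by $x_i'$ changes $\sum_l|X_l|$ by at most $(q(x_i)+q(x_i'))/N$. By the Efron–Stein inequality, this sum has variance at most $C/N$. So, with probability at least $1-C/K$,
$$t^{-1}P_n[yq\phi]=\sum_l|X_l|\ge c_2\sqrt{K/N},$$
where $c_2$ does not depend on $C_1$.

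*Cost of $\phi$.* We use the Radon transform argument of Ongie et al. [2020] and Mao et al. [2024]. Fourier inversion in polar coordinates gives $\phi(z)=\int_{\mathbb S^{m-1}}G_u(u\cdot z)\,du$, where $\widehat{G_u}(\zeta)$ is proportional to $|\zeta|^{m-1}\hat\phi(\zeta u)$. By Plancherel's identity,
$$\int_{\mathbb S^{m-1}}\|G_u''\|_{L^2(\mathbb R)}^2\,du=C\int_{\mathbb R^m}|\zeta|^{m+3}|\hat\phi(\zeta)|^2\,d\zeta\le C\varrho^{-(m+3)}.$$
The last bound follows by interpolation from $\|\phi\|_{H^k}\le C_k\varrho^{-k}$ for integers $k$.

On $[-1,1]$, the function $G_u$ is an affine function plus $\int_{-1}^1G_u''(\kappa)(\cdot-\kappa)_+\,d\kappa$. Hence $\phi$ agrees on $Z$ with a network, still denoted $\phi$, of cost at most $C\varrho^{-(m+3)/2}$. By (2),
$$t\|\phi\|\le C\,C_1^{-3/2}\sqrt{K/N}\le\tfrac{c_2}2\sqrt{K/N}$$
once $C_1$ is large enough.

*Conclusion.* We have $\ell''(yg+u)\le Cq$ for $|u|\le1$. So for $\gamma\in[0,1]$,
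$$t^{-1}\big(J(g+\gamma\phi)-J(g)\big)\le-\tfrac{c_2}2\gamma\sqrt{K/N}+C\gamma^2.$$
Optimising over $\gamma$ shows that every minimiser has gain $\Gamma\ge cK/N\ge c\,\omega_0^2$. Insert this in (12) and apply the first part of (10). The term $C\theta tM$ is absorbed by $c_0tM$. The other remainders are negligible by Lemma 2 and (19). ∎

### C.3 Proof of Theorem 2

We show that a narrow network cannot achieve the correlation of Lemma 5.

**Truncating the traces.** By Lemma 2, $\Delta$ lies in the deterministic set $\{\omega[F]+\theta tM\le C\omega^2\}$. The function $\psi$ is $1$-Lipschitz and vanishes at $0$. So symmetrisation, contraction and (9) give $|\nu(\psi(F))|\le C\omega^2$ on this set. With (15) and Lemma 2,
$$t^{-1}P[\mathbf 1_Sq\,\psi(\Delta)]\le C\omega^2.$$

By (14), $|\Delta-\Delta_j|\le C\omega|s-\tau_j|/t$ on $S_j$. Since $\psi(a+b)\le2\psi(a)+b^2$, we obtain $\|\psi(\Delta_j)\|_1\le C\omega^2$. Let $\tilde\Delta_j$ be $\Delta_j$ clipped to $[-1,1]$. Then
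$$\|\tilde\Delta_j\|_2\le C\omega,\qquad\|\Delta_j-\tilde\Delta_j\|_1\le C\omega^2.$$
By the second part of (10), clipping changes $\Lambda_j(\Pi\Delta_j)$ by at most $C\omega^3$. Lemma 5 and (19) give
$$\sum_j\Lambda_j(\Pi\tilde\Delta_j)\ge c\,\omega_0^2.\tag{20}$$

**Counting narrow networks.** Let $k=\lfloor c_3\xi^m/(\log\xi)^{d+1}\rfloor$ for a small constant $c_3$. We may assume $k\ge1$. Suppose a minimiser has width at most $k$. By Section 2, its sparsest representation is also a minimiser. Each $\Delta_j$ is then an affine function plus at most $k$ neurons. By Lemma 2, its affine coefficients and total weight are at most $C\omega^2/t$.

Let $\mathcal G$ be the deterministic set of clipped functions of this form with $L^2$ norm at most $C\omega$. We have $\omega/t\le\xi^C$ and $k\le\xi^m$. Discretising the $O(k)$ parameters thus gives a net of $\mathcal G$, contained in $\mathcal G$, of uniform accuracy $\omega/\xi$ and cardinality at most $\exp(Ck\log\xi)$.

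Apply (8) to the images of this net under $\Pi$, and use (10) for the discretisation error. With the required probability,
$$\sup_{\varphi\in\mathcal G}|\Lambda_j(\Pi\varphi)|\le C\Big(\omega\sqrt{\frac{k\log\xi}N}+\frac{k\log\xi}N+\frac{\omega^2}\xi\Big)\le C\sqrt{c_3}\,\omega_0^2+\frac{C\omega^2}\xi.$$
For small $c_3$ and large $\xi_0$, this contradicts (20). ∎

### C.4 Proof of Theorem 3

Let $\xi_0$ be as above, and let $\xi_1<1$ be a small constant. We distinguish three ranges. In each of them Lemmas 2 and 3 apply, so a minimiser exists and $\operatorname{err}(f)\asymp t\sum_j\|f_j\|_1$, with $f_j=\Delta_j+g(\tau_j)$.

**1) $\xi\ge\xi_0$.** Lemma 2 gives $\sum_j\|f_j\|_1\le C\omega$. Lemma 5 and the second part of (10) give $\sum_j\|\Delta_j\|_1\ge c\,\omega_0^2/\omega$. By (19), the offsets $g(\tau_j)=O(t)$ are negligible in comparison. Hence
$$c\,t\,\omega_0^2/\omega\le\operatorname{err}(f)\le Ct\omega.$$
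By (18), these are the two claimed bounds.

**2) $\xi\le\xi_1$.** Use case (a), where $\omega\le C(t\xi_1^{3/2}+t^2)$. Then $\operatorname{err}(f)\le C\lambda$. Under the condition of Lemma 1(4),
$$\sum_j\|f_j\|_1\ge ct-C\omega\ge ct/2$$
for small $\xi_1$ and $\lambda_0$, so $\operatorname{err}(f)\ge c\lambda$.

**3) $\xi_1\le\xi\le\xi_0$.** Constants may now depend on $\xi_0$ and $\xi_1$, and $t\asymp n^{-1/3}$ tends to $0$. Use case (b) with $\bar\xi=\xi_0$, so that $\omega\asymp t$. Lemma 2 gives $[\Delta]+M\le Ct$, hence $\operatorname{err}(f)\le C\lambda$.

For the lower bound, note three consequences of $[\Delta]+M\le Ct$.

- Each $f_j$ is bounded by $Ct$ and is $Ct$-Lipschitz on $Z$.
- On $S_j$, we have $|\alpha_j|\le C$ and $|\Delta|\le C(t+|s-\tau_j|)$.
- Outside $S$, we have $q_f\le e^{-c/t}$, by (16).

Let $z_1$ be the first coordinate of $z$. The variable $P_n[yqz_1]$ is centred, with variance of order $t/n\asymp t^4$. By the Berry–Esseen theorem, its standardised law is within $CN^{-1/2}$ of the Gaussian in Kolmogorov distance. So $|P_n[yqz_1]|\ge ct^2$ with the required probability. On the other hand, $P_n[yq_fz_1]=0$ by (17). Therefore
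$$|P_n[y(q-q_f)z_1]|\ge ct^2.\tag{21}$$

On $S_j$, a Taylor expansion and (14) give
$$y(q-q_f)=\ell''(g)\big(f_j(z)-g(\tau_j)+\alpha_j(s-\tau_j)\big)+O\big(q\,(t+|s-\tau_j|)^2\big).$$
By Markov's inequality, the remainder contributes $O(t^3)$ to (21). The averages
$$P_n[\mathbf 1_{S_j}\ell''(g)z_1]\quad\text{and}\quad P_n[\mathbf 1_{S_j}\ell''(g)(s-\tau_j)z_1]$$
are centred, with standard deviations $O(t^2)$ and $O(t^3)$. So the terms in $g(\tau_j)$ and $\alpha_j$ contribute $O(t^3)$ too, as do the samples outside $S$.

Since $\ell''(g)\le q$ and $P_nq\le Ct$, inequality (21) gives
$$ct^2\le Ct\max_j\|f_j\|_\infty+Ct^3.$$
Hence $\|f_j\|_\infty\ge ct$ for some $j$ when $n$ is large. As $f_j$ is $Ct$-Lipschitz on the convex body $Z$, we get $\|f_j\|_1\ge ct$. Lemma 3 then gives $\operatorname{err}(f)\ge c\lambda$. ∎
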